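# The cost of the affine terms in data-driven stability analysis of switched systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study black-box switched affine systems observed through one-step trajectories that start uniformly on a sphere. Scenario optimization returns a quadratic norm and a rate $\gamma$ that each mode respects outside a fraction $\nu$ of the sphere. This rate must be inflated to bound the joint spectral radius. We ask how much additional inflation the unknown affine terms require, for $0<\nu<1/2$. First, we show that in dimension $n\ge3$ they require none, provided that the optimal factor for linear systems, which we compute, is at most $\sqrt n$. Beyond that range they cost at most a doubling of $\nu$. In the plane they always have a cost, and we give the optimal factor in closed form. Second, we show that the attractors of the systems respecting a rate $\gamma<1$ on the whole sphere fill an explicit ellipsoid, which may extend far outside the sphere. A numerical comparison with earlier certificates is included.

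## 1 Introduction

A switched system evolves according to one of finitely many maps, selected at each step by a switching signal; see [2] for an introduction. When these maps are affine, the system reads

$$x(k+1)=A_{\sigma(k)}x(k)+b_{\sigma(k)},\qquad \sigma:\mathbb N\to\{1,\dots,M\}.\tag{1}$$

If the joint spectral radius (JSR) $\rho(\mathcal A)$ of $\mathcal A=\{A_1,\dots,A_M\}$ is less than $1$, all trajectories approach a compact attractor $K_\infty$; see [1, 3].

For unknown *linear* systems, Kenanian et al. [4] bound the JSR by fitting a quadratic norm $\|\cdot\|_P$ and a rate $\gamma$ to trajectories sampled on a sphere. With high probability, each mode violates the fitted inequality on at most a fraction $\nu$ of the sphere. In the notation given below, this yields

$$\rho(\mathcal A)\le \gamma/\delta(\nu\bar\kappa/2)\qquad\text{if }\nu\bar\kappa<1.\tag{2}$$

The estimate of $\nu$ was improved in [5], and the effect of $\bar\kappa$ motivated the adaptive sampling of [6]. The geometric step (2) is still the one used in recent work [8, Proposition 9].

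Della Rossa, Wang, Egidio and Jungers [1] extended the method to (1), sampling on a sphere of radius $R$. Both of their certificates pay for the affine terms. The first needs a bound $B\ge\max_i|b_i|$ and adds $B\sqrt\kappa/R$ to $\gamma$. The second needs no such bound, and gives $\gamma\sqrt\kappa/\delta(\nu)$. Additive noise, which is a random affine term, is handled by an additive correction in [7]. In [8, Theorem 18], that correction can be traded for a doubling of $\nu$ in (2).

In this article we ask whether any payment is necessary. Can an affine term hide an expanding direction from the samples better than a linear map can? We compute the optimal inflation factor for linear systems, and prove that for $n\ge3$ it is also optimal for affine systems, in a range that includes all factors up to $\sqrt n$. For $n=2$ we compute the optimal affine factor, and it is strictly larger. The resulting certificate involves neither $B$ nor $R$. We also determine where the attractor can lie when $\nu=0$, and derive an invariance certificate for $\nu>0$. Optimality is meant among bounds that use only $\gamma$, $P$, $\nu$ and $R$. Methods that identify the modes, such as the indirect one in [8], use more information.

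Our main estimate is in the spirit of Anderson's inequality [10], by which translating a symmetric convex set cannot increase its mass under a symmetric unimodal density. That inequality does not apply directly, since the spherical measure has no such density and our threshold $\gamma\|x\|_P$ varies with $x$. We use only its one-dimensional case.

**Notation:** Throughout, $n\ge2$ and $|\cdot|$ is the Euclidean norm. The sphere of radius $R$ in $\mathbb R^n$ is $\mathbb S_R$, and $\mu$ is its uniform probability measure. Given $P\succ0$, we set $\|x\|_P=\sqrt{x^\top Px}$ and write $\|A\|_P$ for the induced norm. The eigenvalues of $P$ are $\lambda_1\le\dots\le\lambda_n$, and $x_1,\dots,x_n$ are coordinates in a corresponding orthonormal eigenbasis $e_1,\dots,e_n$. We put $\kappa=\lambda_n/\lambda_1$ and $\bar\kappa=\sqrt{\det P/\lambda_1^n}$. For $0<\nu<1/2$, the number $\delta(\nu)$ is defined by $\mu\{x\in\mathbb S_1:x_1>\delta(\nu)\}=\nu$.

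## 2 STABILITY ANALYSIS PRELIMINARIES

A compact set is *forward invariant* for (1) if each mode maps it into itself. It is *attractive* if the distance from every trajectory to it tends to zero. We use two standard facts. One always has $\rho(\mathcal A)\le\max_i\|A_i\|_P$ [3]. If $\rho(\mathcal A)<1$, there is a smallest nonempty compact forward invariant set $K_\infty$, and it is attractive [1, Lemma 2].

**Definition 1.** Fix $P\succ0$ and $\gamma,R>0$. The *violation set* of a mode $(A,b)$ is

$$V(A,b):=\{x\in\mathbb S_R:\ \|Ax+b\|_P>\gamma\|x\|_P\}.$$

System (1) has *violation level* $\nu$ if $\mu(V(A_i,b_i))\le\nu$ for all $i$. The *optimal affine factor* $t_{\rm aff}(P,\nu)$ is the supremum of $\rho(\mathcal A)/\gamma$ over all such systems. The *optimal linear factor* $t_{\rm lin}(P,\nu)$ is the same supremum with all $b_i=0$.

By scaling, neither factor depends on $\gamma$ or $R$, and neither changes if $P$ is multiplied by a positive constant.

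We begin with linear systems. For $t\ge1$, the violation set of the mode $(\gamma t\,e_1e_1^\top,0)$ has measure

$$\Phi_P(t):=\mu\Big\{(t^2-1)\lambda_1x_1^2>\sum_{j\ge2}\lambda_jx_j^2\Big\}.$$

The function $\Phi_P$ is an increasing continuous bijection from $[1,\infty)$ to $[0,1)$. We denote its inverse by $t_P$.

**Lemma 1.** *Let $0\le\nu<1$ and $t=t_P(\nu)$. If $\mu(V(A,0))\le\nu$, then*

$$A^\top PA\preceq\gamma^2\big(P+(t^2-1)\lambda_1I\big)\preceq\gamma^2t^2P.\tag{3}$$

*Consequently, $t_{\rm lin}(P,\nu)=t_P(\nu)$.*

*Proof.* Let $h_1\ge\dots\ge h_n$ be the eigenvalues of $H=\gamma^{-2}A^\top PA-P$. Since $H\succeq-P$, Weyl's monotonicity theorem gives $h_j\ge-\lambda_j$. By rotation invariance,

$$\nu\ge\mu\Big\{\sum_jh_jx_j^2>0\Big\}\ge\mu\Big\{h_1x_1^2>\sum_{j\ge2}\lambda_jx_j^2\Big\}.$$

Hence $h_1\le(t^2-1)\lambda_1$, which gives (3) and $t_{\rm lin}\le t$. The mode $\gamma t\,e_1e_1^\top$ gives equality. ∎

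A first estimate for affine modes follows by pairing $x$ with $-x$, an idea used in [1, Lemma 4] and [8, Lemma 21].

**Lemma 2.** *Let $0\le\nu<1/2$ and $t=t_P(2\nu)$. If $\mu(V(A,b))\le\nu$, then $\|A\|_P\le\gamma t$, and*

1. *$\|Ax+b\|_P\le\gamma t\|x\|_P$ for $|x|\ge R$;*
2. *$\|Ax+b\|_P^2\le\gamma^2\big((1-1/\kappa)\|x\|_P^2+t^2\lambda_1R^2\big)$ for $|x|\le R$.*

*Proof.* For $|u|\le1$, let $A_u=A+bu^\top/R$. If $x\in\mathbb S_R$, then $A_ux$ is a convex combination of $Ax+b$ and $-(A(-x)+b)$. Thus $V(A_u,0)\subseteq V(A,b)\cup(-V(A,b))$, and (3) holds for every $A_u$.

The choice $u=0$ bounds $\|A\|_P$. For $|x|\ge R$, the choice $u=Rx/|x|^2$ gives

$$\|Ax+b\|_P^2\le\gamma^2\big(\|x\|_P^2+(t^2-1)\lambda_1|x|^2\big),\tag{4}$$

which proves Item 1.

If $|x|\le R$, then $x$ lies between the points $x^\pm$ where the line $x+\mathbb Re_1$ meets $\mathbb S_R$. Both satisfy

$$\|x^\pm\|_P^2=\|x\|_P^2+\lambda_1(R^2-|x|^2)\le(1-1/\kappa)\|x\|_P^2+\lambda_1R^2.$$

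Item 2 follows from (4) at $x^\pm$ and the convexity of $x\mapsto\|Ax+b\|_P^2$. ∎

So far we know that $t_P(\nu)\le t_{\rm aff}(P,\nu)\le t_P(2\nu)$. The next section locates $t_{\rm aff}$ in this interval.

## 3 DATA-DRIVEN STABILITY ANALYSIS

We adopt the setting of [1]. The number $M$ is known, and we observe $N$ independent pairs $(x^{(j)},y^{(j)})$ with $y^{(j)}=A_{i_j}x^{(j)}+b_{i_j}$. The state $x^{(j)}$ is uniform on $\mathbb S_R$. The mode $i_j$ is uniform, independent of the state, and not observed.

### 3.1 Scenario optimization

The sampled problem of [1] is

$$\min_{\gamma\ge0,\ P\succ0}\gamma\quad\text{s.t.}\quad\|y^{(j)}\|_P\le\gamma\|x^{(j)}\|_P,\quad j=1,\dots,N.\tag{5}$$

As in [1], we assume that a tie-breaking rule selects a solution $(\gamma,P)$. To ensure existence, $P$ may be restricted to a compact set of positive definite matrices. Let $s$ be the smallest size of a subsample giving the same solution.

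**Theorem 1** ([9, Theorem 1], as applied in [1]). *Fix $\beta\in(0,1)$. Let $\varepsilon=1-\big(\beta/(N\binom Ns)\big)^{1/(N-s)}$ if $s<N$, and $\varepsilon=1$ otherwise. With probability at least $1-\beta$,*

$$\frac1M\sum_{i=1}^M\mu(V(A_i,b_i))\le\varepsilon.$$

On this event the system has violation level $\nu=M\varepsilon$. Any other valid bound on the violation level can be used in its place. We derive two certificates from it:

- a bound on the JSR, in Subsection 3.2;
- a forward invariant and attractive ellipsoid, in Subsection 3.3.

### 3.2 Stability certificate

We slice the sphere into great circles through a unit vector $v$. A uniform point of $\mathbb S_1$ can be generated as

$$x=cv+z\theta,\tag{6}$$

where $\theta$ is uniform on the unit sphere of $v^\perp$ and $(c,z)$ is an independent point of the unit circle. We denote the law of $(c,z)$ by $\eta$, and put $T(d)=\eta\{c>d\}$. The elementary properties (A1)–(A4) used below are proved in Appendix A.

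For $q,t\ge1$ and a unit vector $\theta=(\theta_2,\dots,\theta_n)$, define

$$\phi(q,t):=\eta\Big\{c^2>\frac q{t^2-1+q}\Big\},\qquad q_P(\theta):=\sum_{j\ge2}\frac{\lambda_j}{\lambda_1}\theta_j^2\ \ge1.$$

Taking $v=e_1$ in (6) gives $\Phi_P(t)=\mathbb E_\theta\,\phi(q_P(\theta),t)$. The affine counterpart of this function is

$$\Psi_P(t):=\mathbb E_\theta\min\{\psi(q_P(\theta),t),\tfrac12\},\qquad
\psi(q,t):=\begin{cases}\phi(q,t)&\text{if }n\ge3,\\[1mm] \dfrac2\pi\arcsin\sqrt{\dfrac{t(t-1)}{t^2-1+q}}&\text{if }n=2.\end{cases}$$

Each $\psi(q,\cdot)$ increases continuously from $0$ to $1$. Hence $\Psi_P$ is continuous, rises from $0$ to $1/2$, and is strictly increasing while below $1/2$. In particular, $\Psi_P^{-1}(\nu)$ is well defined for $0\le\nu<1/2$.

The first lemma describes the effect of tilting a chord of the circle.

**Lemma 3.** *For $-1<d<1$ and $k\in\mathbb R$, we have $\eta\{c+kz>d\}\ge\min\{T(d),1/2\}$.*

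*Proof.* If $d\le0$, the set contains a half circle, which has measure $1/2$ by central symmetry.

Let $d>0$. For $n=2$ the measure is $\frac1\pi\arccos(d/\sqrt{1+k^2})\ge T(d)$.

For $n\ge3$, note that the line $c+kz=d$ crosses the axis $z=0$ at the interior point $(d,0)$. It therefore meets the upper and lower half circles once each, at abscissae $c_1$ and $c_2$. The arc in question contains $(1,0)$, so its measure is $(T(c_1)+T(c_2))/2$. The midpoint of the chord has abscissa $(c_1+c_2)/2=d/(1+k^2)\ge0$. By (A2), the measure is at least $T(d/(1+k^2))\ge T(d)$. ∎

The next lemma is the central step. It bounds the violation on a single slice, uniformly in the offset $p$ and the tilt $k$.

**Lemma 4.** *Let $t>1$, $q\ge1$, $p\ge0$ and $k\in\mathbb R$, and put $y=c+kz$. Then*

$$\eta\big\{|ty-p|>\sqrt{y^2+qz^2}\big\}\ge\min\{\psi(q,t),1/2\}.$$

*Proof.* The set is the disjoint union of the two sets

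$$U_\pm=\big\{\pm(ty-p)>\sqrt{y^2+qz^2}\big\}.$$

Put

$$\tau=t^2-1,\qquad m=\frac{tp}\tau,\qquad g(c)=\frac{\sqrt{p^2+\tau q(1-c^2)}}\tau.$$

For fixed $z$, with $z^2=1-c^2$, the functions $y\mapsto ty-p\mp\sqrt{y^2+qz^2}$ are strictly increasing and vanish at $m\pm g(c)$. Therefore

$$U_\pm=\{G_\pm(c)\pm kz>0\},\qquad G_\pm(c):=\pm(c-m)-g(c).$$

Since $g$ is concave on $[-1,1]$, both $G_+$ and $G_-$ are convex.

*Step 1: removing the tilt, for $p<t-1$.* The numbers $m+g(\pm1)=p/(t-1)$ and $m-g(\pm1)=p/(t+1)$ lie in $[0,1)$. Thus

$$G_+(-1)<0<G_+(1),\qquad G_-(1)<0<G_-(-1).$$

Let $c_\pm\in(-1,1)$ be a zero of $G_\pm$. Since $g>0$ on $(-1,1)$, we have $c_-<m<c_+$. These are the two roots of

$$\Pi(c):=\tau\big((c-m)^2-g(c)^2\big)=(\tau+q)c^2-2tpc+p^2-q.$$

By convexity there are supporting lines

$$G_+(c)\ge\alpha_+(c-c_+),\qquad G_-(c)\ge\alpha_-(c_--c).$$

Evaluating the first at $-1$ and the second at $1$ shows that $\alpha_\pm>0$. Consequently,

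$$U_+\supseteq\{c+(k/\alpha_+)z>c_+\},\qquad U_-\supseteq\{-c-(k/\alpha_-)z>-c_-\}.$$

Lemma 3 and central symmetry give

$$\eta(U_+)\ge\min\{T(c_+),\tfrac12\},\qquad\eta(U_-)\ge\min\{T(-c_-),\tfrac12\}.\tag{7}$$

The case $p<t-1$ therefore follows once we show that

$$T(c_+)+T(-c_-)\ge\psi(q,t).\tag{8}$$

*Step 2: proof of (8).* Let $n\ge3$. The left side of (8) is $\eta\{c\notin[c_-,c_+]\}$. Since $q\ge1$,

$$\frac{c_+-c_-}2=\frac{\sqrt{q(\tau+q)-(q-1)p^2}}{\tau+q}\le\sqrt{\frac q{\tau+q}}.$$

Hence (8) follows from (A1).

Let $n=2$. The left side of (8) is $\omega/\pi$, where $\omega=\arccos c_++\arccos(-c_-)\in(0,\pi)$. The addition formula gives

$$\cos\omega=-c_+c_--\sqrt{(1-c_+^2)(1-c_-^2)}=\frac{q-p^2-\sqrt{\Pi(1)\Pi(-1)}}{\tau+q}.$$

Moreover,

$$\Pi(1)\Pi(-1)=\big((t-1)^2-p^2\big)\big((t+1)^2-p^2\big)\ge\big((t-1)^2-p^2\big)^2.$$

Thus $\cos\omega\le(q-(t-1)^2)/(\tau+q)$. Equivalently, $\sin^2(\omega/2)\ge t(t-1)/(\tau+q)$, which is (8).

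*Step 3: the case $p\ge t-1$.* The set $U_-$ grows with $p$. For each $p'\in[0,t-1)$, (7) and (8) therefore give

$$\eta(U_-)\ge\min\{\psi(q,t)-T(c_+(p')),\ 1/2\}.$$

For the offset $t-1$, the roots of $\Pi$ are $1$ and $((t-1)^2-q)/(\tau+q)<1$. So, as $p'\uparrow t-1$, we have $c_+(p')\to1$ and $T(c_+(p'))\to0$. ∎

We now choose the axis $v$ so that Lemma 4 applies to every slice.

**Lemma 5.** *If $\|A\|_P=\gamma t$ with $t>1$, then $\mu(V(A,b))\ge\Psi_P(t)$ for every $b\in\mathbb R^n$ and every $R>0$.*

*Proof.* By scaling, take $\gamma=R=1$. Choose $v$ with $|v|=1$ and $A^\top PAv=t^2Pv$. Rescale $P$ so that $v^\top Pv=1$; then $\lambda_1\le1$.

The vector $w=Av/t$ satisfies $\|w\|_P=1$. Put $y=v^\top Px$ and $p=-w^\top Pb$. Replacing $v$ by $-v$ if necessary, we have $p\ge0$. By the Cauchy–Schwarz inequality,

$$\|Ax+b\|_P\ge|w^\top P(Ax+b)|=|ty-p|.$$

The matrix $Q=P-Pvv^\top P$ satisfies $0\preceq Q\preceq P$ and $Qv=0$. By Weyl's theorem, its $j$-th smallest eigenvalue is at most $\lambda_j\le\lambda_j/\lambda_1$. Hence $\theta^\top Q\theta\le q_P(\theta)$ for unit vectors $\theta\in v^\perp$, written in an ordered orthonormal eigenbasis of $Q$ on $v^\perp$.

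For $x$ as in (6), we obtain

$$y=c+(v^\top P\theta)z,\qquad\|x\|_P^2=y^2+x^\top Qx\le y^2+q_P(\theta)z^2.$$

So $x\in V(A,b)$ whenever $|ty-p|>\sqrt{y^2+q_P(\theta)z^2}$. Apply Lemma 4 for each $\theta$, with $k=v^\top P\theta$, and average over $\theta$. ∎

We can now answer the question raised in the introduction.

**Theorem 2.** *Let $P\succ0$ and $0<\nu<1/2$. Then*

$$t_P(\nu)=t_{\rm lin}(P,\nu)\le t_{\rm aff}(P,\nu)\le\Psi_P^{-1}(\nu)\le t_P(2\nu).\tag{9}$$

1. *Let $n\ge3$, and suppose that $t=t_P(\nu)$ satisfies*
$$\phi(\lambda_2/\lambda_1,t)\le1/2.\tag{10}$$
*Then $t_{\rm aff}(P,\nu)=t_{\rm lin}(P,\nu)=\Psi_P^{-1}(\nu)$. Condition (10) holds if $t^2\le1+(n-1)\lambda_2/\lambda_1$, and in particular if $t\le\sqrt n$. It also holds if $\nu\bar\kappa\le1/2$, or if $\lambda_2=\lambda_n$.*

2. *Let $n=2$. Then $t_{\rm aff}(P,\nu)=\Psi_P^{-1}(\nu)>t_{\rm lin}(P,\nu)$, and*
$$t_{\rm aff}(P,\nu)=\frac{1+\sqrt{1+(\kappa-1)\sin^2\pi\nu}}{1+\cos\pi\nu},\qquad t_{\rm lin}(P,\nu)=\sqrt{1+\kappa\tan^2\frac{\pi\nu}2}.$$
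*For $P=I$, the affine factor is the square of the linear one.*

*Proof.* By Lemma 5, every mode of a system with violation level $\nu$ satisfies $\|A_i\|_P\le\gamma\Psi_P^{-1}(\nu)$. Together with Lemma 1, this proves all of (9) except the last inequality.

Let $n\ge3$. Since $\min\{\phi,1/2\}\ge\phi/2$, we have $\Psi_P\ge\Phi_P/2$, which gives the last inequality. The function $\phi$ decreases in $q$, and $q_P\ge\lambda_2/\lambda_1$. Thus (10) implies $\Psi_P(t)=\Phi_P(t)=\nu$, and the equalities in Item 1 follow. The first two sufficient conditions come from (A3) and (A4). If $\lambda_2=\lambda_n$, the left side of (10) equals $\nu$.

Let $n=2$ and $t=\Psi_P^{-1}(\nu)$. Take $\gamma=R=\lambda_1=1$ and consider the mode

$$x\mapsto(tx_1-(t-1))\,e_1.\tag{11}$$

Its linear part has spectral radius $t$. Its violation set is $\{\Pi(x_1)>0\}$ with $p=t-1$ and $q=\kappa$, that is,

$$\Big\{x_1<\frac{(t-1)^2-\kappa}{t^2-1+\kappa}\Big\}.$$

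This arc has measure $\psi(\kappa,t)=\nu$. Hence $t_{\rm aff}=t$, and Lemma 2 completes (9).

Finally, in the plane,

$$\Phi_P(t)=\frac2\pi\arcsin\sqrt{\frac{t^2-1}{t^2-1+\kappa}}>\psi(\kappa,t)\qquad\text{for }t>1,$$

which gives the strict inequality. Solving $\psi(\kappa,t)=\nu$ and $\Phi_P(t)=\nu$ gives the two formulas. ∎

The role of the dimension is easy to see for $P=I$. An offset slides the band $\{|tx_1-p|\le1\}$, on which no violation is seen, towards a pole. On the circle, the band gains measure until it reaches the pole. On higher-dimensional spheres it never gains measure.

The probabilistic certificate follows. When $P$ is fixed in advance, for instance from a separate batch of data, we also obtain its exact worst-case confidence.

**Theorem 3.**

1. *Let $(\gamma,P)$ and $\varepsilon$ be as in Theorem 1. With probability at least $1-\beta$, either $M\varepsilon\ge1/2$ or*
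$$\rho(\mathcal A)\le\gamma\,\Psi_P^{-1}(M\varepsilon).\tag{12}$$

2. *Fix $P\succ0$ and $t>1$, and let $\gamma_N=\max_j\|y^{(j)}\|_P/\|x^{(j)}\|_P$. Every system with $M$ modes satisfies*
$$\mathbb P\{\rho(\mathcal A)>t\gamma_N\}\le\big(1-\Psi_P(t)/M\big)^N.$$
*If $n\ge3$ and (10) holds, a linear system attains equality. If $n=2$ and $\psi(\kappa,t)\le1/2$, an affine system attains equality.*

*Proof.* Item 1 follows from Theorems 1 and 2. If $\gamma=0$, apply Theorem 2 with any $\gamma'>0$ and let $\gamma'\to0$.

For Item 2 we may assume $\rho(\mathcal A)>0$. Choose $i$ maximizing $\|A_i\|_P$, and put $\gamma=\|A_i\|_P/t$. By Lemma 5, each sample has probability at least $\Psi_P(t)/M$ of using mode $i$ at a point of $V(A_i,b_i)$. One such sample forces $t\gamma_N>\|A_i\|_P\ge\rho(\mathcal A)$.

For equality, take $R=1$. Let the first mode be $te_1e_1^\top$ if $n\ge3$, and (11) if $n=2$. Let the other modes be $x\mapsto a_ix$ with $0\le a_i<1$. Then $\rho(\mathcal A)=t$, so the event is $\{\gamma_N<1\}$. For the first mode, the ratio $\|A_1x+b_1\|_P/\|x\|_P$ exceeds $1$ on a set of measure $\Psi_P(t)$ and equals $1$ on a null set. ∎

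**Remark 1 (Earlier certificates).** The set defining $\Phi_P(t)$ contains $\{x\in\mathbb S_1:|x_1|>\sqrt\kappa/t\}$. Together with (9) and (A4), this gives

$$\Psi_P^{-1}(\nu)\le t_P(2\nu)\le\min\Big\{\frac{\sqrt\kappa}{\delta(\nu)},\ \frac1{\delta(\nu\bar\kappa)}\Big\},\tag{13}$$

where the second term is infinite if $\nu\bar\kappa\ge1/2$. The first term is the factor of [1, Theorem 3]. The second is that of [8, Theorem 18] when no noise bound is used.

The bound of [1, Theorem 2] is printed as $(\gamma+B\sqrt\kappa/R)/\sqrt{\delta(\nu\bar\kappa)}$. For $n\ge4$, the square root in its denominator cannot follow from a bound on the violation level. Indeed, $1-\delta(\nu)\sim C_n\nu^{2/(n-1)}$ as $\nu\to0$, so $1/\sqrt{\delta(\nu)}<1/\delta(\nu/2)=t_{\rm lin}(I,\nu)$ for small $\nu$. Without that root, the bound is at least (12), by (13). △

**Remark 2 (Noise).** Suppose that the successors $y^{(j)}$ are perturbed by i.i.d. noise, independent of the states and modes. Lemma 5 is uniform in $b$, so it can be averaged over the noise. Theorem 1 applies with the noise included in the sample. Hence both upper bounds in Theorem 3 hold unchanged, whatever the noise distribution. △

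### 3.3 Invariance certificate

We now ask what $(\gamma,P,R)$ says about the position of the attractor. For $0<\gamma<1$, define

$$E:=\{x\in\mathbb R^n:\|x\|_P^2\le L\},\qquad L:=\frac{\gamma^2\lambda_1R^2}{1-\gamma^2+\gamma^2/\kappa}.$$

**Theorem 4.** *Fix $P\succ0$, $R>0$ and $0<\gamma<1$.*

1. *Suppose that (1) has violation level $\nu<1/2$, and that $t=t_P(2\nu)$ satisfies $\gamma t<1$. Then $tE$ is forward invariant and attractive.*
2. *The union of the attractors of all systems with violation level $0$ is exactly $E$. Systems with two modes suffice.*

*Proof.* Put $a=\gamma^2(1-1/\kappa)$, so that $L=aL+\gamma^2\lambda_1R^2$. By Lemma 2,

$$\|A_ix+b_i\|_P^2-t^2L\le\begin{cases}a\,(\|x\|_P^2-t^2L)&\text{if }|x|\le R,\\ \gamma^2t^2(\|x\|_P^2-t^2L)&\text{if }|x|\ge R.\end{cases}$$

Since $0\le a\le\gamma^2t^2<1$, each step multiplies $\max\{\|x\|_P^2-t^2L,0\}$ by at most $\gamma^2t^2$. This proves Item 1.

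For $\nu=0$, Lemma 2 gives $\rho(\mathcal A)\le\gamma<1$, and Item 1 gives $K_\infty\subseteq E$. For the converse, put

$$r=\sqrt{L/\lambda_n},\qquad x_*=re_n,\qquad h(\xi)=\lambda_1R^2+(\lambda_n-\lambda_1)\xi^2.$$

Then $x_*\in E$ and $h(r)=L/\gamma^2$. Also, $h(x_n)\le\|x\|_P^2$ on $\mathbb S_R$. The affine function

$$\ell(x)=\frac{\lambda_1R^2+(\lambda_n-\lambda_1)rx_n}{h(r)}$$

satisfies $\ell(x_*)=1$. By the Cauchy–Schwarz inequality,

$$\ell(x)^2\le h(x_n)/h(r)\le\gamma^2\|x\|_P^2/L\qquad\text{on }\mathbb S_R.$$

Hence, for every $w\in E$, the mode $f_w(x)=\ell(x)w$ has an empty violation set.

Consider the system with modes $f_{x_*}$ and $f_w$. The first mode fixes $x_*$, so $x_*\in K_\infty$ by attractiveness. Forward invariance then gives $w=f_w(x_*)\in K_\infty$. ∎

By Theorem 1, Item 1 can be applied to the solution of (5), with $\nu=M\varepsilon$, at confidence $1-\beta$. By (13), its hypothesis holds whenever the JSR bound of [1, Theorem 3] is less than $1$.

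At $\nu=0$, that theorem requires $\gamma\sqrt\kappa\le1$ and returns $\{\|x\|_P^2\le\lambda_nR^2\}$. Theorem 4 requires only $\gamma<1$. It returns a strictly smaller set, since $L\le\gamma^2\lambda_nR^2$, and Item 2 shows that this set cannot be reduced.

**Remark 3 (The sphere need not enclose the attractor).** It is suggested in [1, Remark 4] that $R$ must be large enough for $K_\infty$ to lie inside $\mathbb S_R$. The largest Euclidean norm on $E$ is

$$\frac{\gamma R}{\sqrt{1-\gamma^2+\gamma^2/\kappa}}.$$

So violation level $0$ forces $K_\infty$ into the closed ball of radius $R$ if and only if $\gamma^2(2-1/\kappa)\le1$. This always holds for $\gamma\le1/\sqrt2$. As $\gamma\to1$ and $\kappa\to\infty$, the attractor can extend arbitrarily far outside a sphere on which every mode satisfies the Lyapunov inequality. △

## 4 NUMERICAL COMPARISON

We first take $n=2$ and $\nu=0.1764$, the value of $M\varepsilon$ in the experiment of [1]. Here $\delta(\nu)=\cos\pi\nu$ and $\bar\kappa=\sqrt\kappa$. The table evaluates the factor multiplying $\gamma$ in each formula; no simulation is involved.

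| Factor | $\kappa=1$ | $\kappa=2$ | $\kappa=4$ | $\kappa=9$ |
|---|---|---|---|---|
| Linear, bound (2) | 1.040 | 1.082 | 1.176 | 1.484 |
| **Linear, optimal** | **1.040** | **1.078** | **1.150** | **1.315** |
| Affine, [1, Theorem 2] as printed, $B/R\to0$ | 1.084 | 1.188 | 1.497 | $\infty$ |
| Affine, [1, Theorem 3] | 1.176 | 1.663 | 2.352 | 3.528 |
| **Affine, optimal** | **1.081** | **1.151** | **1.272** | **1.510** |

For instance, $\gamma=0.75$ and $\kappa=4$ give $\rho(\mathcal A)\le0.954$ by (12), while both bounds of [1] exceed $1.12$.

The gain can grow exponentially with the dimension. Take $n\ge4$ and $P=\operatorname{diag}(1,4,\dots,4)$, and ask for a factor of $2$. We use $\mu\{x\in\mathbb S_1:|x_1|>r\}=(1-r^2)^{n/2+o(n)}$ for fixed $r\in(0,1)$.

- The factor of [1, Theorem 3] exceeds $2$ for every $\nu>0$.
- Bound (2), which covers only linear systems, requires $\nu\le2^{1-n}\mu\{|x_1|>1/2\}=(3/16)^{n/2+o(n)}$.
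- Theorem 2, with arbitrary affine terms, allows $\nu=\mu\{|x_1|>\sqrt{4/7}\}=(3/7)^{n/2+o(n)}$.

## 5 Conclusion

We have measured the cost of unknown affine terms in the quadratic scenario certificate, for violation levels $0<\nu<1/2$. In the plane the cost is positive and explicit. In dimension $n\ge3$ it is zero under condition (10), which covers every inflation factor up to $\sqrt n$. Outside that range we have proved only the bounds (9), and we do not know whether the affine and linear factors still agree. We have also identified the exact region that the attractor can occupy at violation level zero, and shown that it need not lie inside the sampling sphere.

## Appendix A: The spherical measure

Under the law $\eta$ in (6), the variable $c$ has density proportional to $(1-c^2)^{(n-3)/2}$ on $(-1,1)$. The other coordinate is $z=\pm\sqrt{1-c^2}$, with an independent fair sign. For $n=2$, the law $\eta$ is uniform on the circle and $T(d)=\frac1\pi\arccos d$.

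For $n\ge3$, the density of $c$, extended by zero, is even and nonincreasing in $|c|$. This has two consequences.

**(A1)** Among intervals of a given length, the one centred at $0$ has the largest probability.

**(A2)** For $a,h\ge0$, we have $T(a-h)+T(a+h)\ge2T(a)$. Indeed, for $u\ge0$ the density at $a-u$ is at least the density at $a+u$.

The remaining two facts hold for all $n\ge2$. Represent a uniform point of $\mathbb S_1$ as $\xi/|\xi|$, with $\xi$ a standard Gaussian vector. Then

$$\phi(q,t)=\mathbb P\Big\{(t^2-1)\xi_1^2>q\sum_{j\ge2}\xi_j^2\Big\}.$$

**(A3)** If $t^2-1\le(n-1)q$, then $\phi(q,t)\le1/2$.

The function $F(u)=\mathbb P\{\xi_1^2>u\}$ is convex on $[0,\infty)$, because $\xi_1^2$ has a decreasing density. By Jensen's inequality,

$$\phi(q,t)\le\mathbb E\,F\Big(\frac1{n-1}\sum_{j\ge2}\xi_j^2\Big)\le\mathbb E\,F(\xi_2^2)=\frac12.$$

**(A4)** We have $\phi(1,t)=\mu\{x\in\mathbb S_1:|x_1|>1/t\}\le\bar\kappa\,\Phi_P(t)$.

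Put $\xi_j'=\sqrt{\lambda_j/\lambda_1}\,\xi_j$. Then $\Phi_P(t)=\mathbb P\{(t^2-1)\xi_1'^2>\sum_{j\ge2}\xi_j'^2\}$. The claim follows because the density of $\xi'$ is everywhere at least $1/\bar\kappa$ times that of $\xi$.
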